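# The Exact Equivalence of Adversarial Training and Operator Norm Regularization Has Finite Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Roth, Kilcher and Hofmann proved that adversarial training with a norm loss on the logits is operator norm regularization, provided that the $\epsilon$-ball around each training point lies in one activation cell. We determine how much data can be fitted under this hypothesis. For unit-separated points in any fixed dimension $n\ge3$ and any norm, the capacity of ReLU networks with $L\ge2$ hidden layers and unlimited width is
$$\min\{L\,\epsilon^{-n/(n-1)},\ \epsilon^{-2}\}$$
up to logarithmic factors. The impossibility bound is uniform in the dimension. At unlimited depth both bounds are, and the worst-case fraction of training points that must violate the hypothesis is $\epsilon^2$, again up to logarithms. For almost every leaky ReLU network, the hypothesis is also necessary for the $\ell_2$ attack to coincide with the power method.

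## 1 Introduction

A ReLU network is affine on each of its activation cells. An adversary confined to one cell therefore attacks a linear map, and the largest change it can cause is governed by an operator norm. Roth, Kilcher and Hofmann [17] developed this into an exact correspondence between adversarial training and data-dependent operator norm regularization.

For a fixed network, their hypothesis holds at generic inputs once $\epsilon$ is small. In training, however, $\epsilon$ is fixed and the network varies. Their experiments show that training enlarges the cells around the data. One might hope that a sufficiently large network can enlarge them until the theorem applies at every training point.

We show that this is impossible in general, and we locate the limit. Our contributions are as follows.

- We construct $\tilde O(\epsilon^{-2})$ unit-separated points on which every network satisfying the hypothesis is affine, whatever its size. No such network fits the labels, although six neurons classify the data robustly at a radius of order at least $1/\epsilon$.
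- We construct $\tilde O(L\epsilon^{-n/(n-1)})$ points that defeat all networks with $L$ hidden layers. As a consequence, some sets of $N$ points can be fitted under the hypothesis, but only at depth $\tilde\Omega(\sqrt N)$, regardless of width.
- We prove that in each fixed dimension these two examples are optimal up to logarithms. We also determine, up to logarithms, how many points must violate the hypothesis beyond capacity.

## 2 Related Work

The closest work is [17], whose theorem is recalled in Section 3. Constant activation patterns are also an explicit training goal. Croce et al. [5] and Lee et al. [14] push cell boundaries away from the data, and Xiao et al. [18] stabilize ReLUs to speed up verification. Hanin and Rolnick [11] estimate the distance to the nearest boundary at initialization. We know of no earlier bound on what these objectives can achieve on separated data with unrestricted weights and architecture.

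Robust memorization asks only that the prediction be constant on each ball. It is possible for any number of points at any radius below half the separation. The known lower bounds concern width and parameter count [19, 8, 13], so a larger network overcomes them. Our obstruction persists at every size. Mirman et al. [16] prove impossibility results for a different requirement, certification by interval arithmetic.

Geometrically, our problem concerns non-separable families of balls [10] and space partitions that cut no object [7]. Separator theorems [1, 12] seek balanced hyperplanes that meet few balls. We need hyperplanes that meet none, and we count the rounds required to isolate every ball, somewhat as in convex peeling [6]. Our cap inequality is motivated by cap coverings and their Mahler volume analysis [3, 2]. We also use the entropy method for random walks [9, 4] and region growing [15].

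## 3 Background

**Notation.** Let $\|\cdot\|$ be any norm on $\mathbb R^n$, with dual norm $\|\cdot\|_*$ and closed balls $\mathcal B_\epsilon(x)$. The Euclidean norm is $|\cdot|$. Throughout, $n\ge3$, $0<\epsilon\le1/3$ and $\lambda=\log(1/\epsilon)$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

A *data set* is a finite set $S\subset\mathbb R^n$ with pairwise distances at least $1$ and labels in $\{1,\dots,d\}$, where $d\ge2$. A ReLU network $f:\mathbb R^n\to\mathbb R^d$ *fits* $S$ if the correct logit is strictly largest at every point.

The *state* of a neuron records whether its pre-activation is nonnegative. The states at $x$ form the activation pattern $\phi_x$, and the cell $X(\phi_x)$ is the set of inputs with that pattern. The network is *stable at $x$* if
$$\mathcal B_\epsilon(x)\subset X(\phi_x).\tag{1}$$

**The equivalence.** Take $\ell_p$ balls and $p,q\in\{1,2,\infty\}$. Theorem 1 of [17] assumes (1) and lets the step size tend to infinity. It identifies projected gradient ascent on $\|f(x^*)-f(x)\|_q$ with the power method for the $(p,q)$-operator norm of the Jacobian $\mathbf J_f(x)$. The objectives agree too:
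$$\max_{x^*\in\mathcal B_\epsilon(x)}\|f(x^*)-f(x)\|_q=\epsilon\,\|\mathbf J_f(x)\|_{p,q}.$$

**Stable capacity.** Let $N_L(\epsilon)$ be the largest $N$ such that every data set of at most $N$ points is fitted by a network with at most $L$ hidden layers that is stable at all the points. Widths and weights are unrestricted. Define $N_\infty(\epsilon)$ by also leaving the depth unrestricted.

Let $U(N,\epsilon)$ be the least $k$ such that every data set of at most $N$ points is fitted by some network that is stable at all but at most $k$ of them.

## 4 The Exact Equivalence Has Finite Capacity

### 4.1 Stable Neurons Are Cuts

A stable neuron in the first layer defines a hyperplane that avoids the interior of every ball. Deeper neurons have more freedom, because earlier layers can switch them off outside a chosen group of points.

This suggests a splitting process. In each round, divide every current group by all hyperplanes that miss the balls of that group. If $m$ rounds isolate every point, then $m+1$ hidden layers fit any labels stably (Lemma 1).

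### 4.2 Two Obstructions

**The sphere.** A sphere of radius $R$ in three dimensions has room for about $R^2$ separated points. A slab of width $\epsilon$ cuts out a zone of area about $R\epsilon$, even near a pole. Once $R$ is of order $\lambda/\epsilon$, every zone can be occupied, and the process cannot start (Lemma 2).

**The cross.** A rod made of about $1/\epsilon$ randomly shifted rows of points blocks every hyperplane transversal to it. Its thickness is about $\epsilon^{-1/(n-1)}$. With one rod along each coordinate direction, every hyperplane is transversal to some rod. A layer can then shorten the rods only by about their thickness, which removes about $\epsilon^{-n/(n-1)}$ points (Lemma 3).

### 4.3 The Capacity

The harder task is to show that no data set is substantially worse. We use an inequality for the points that are nearly extreme in a Gaussian direction (Lemma 4). It shows that, on average, a round either narrows a group considerably or removes many of its points (Lemma 5).

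> **Theorem 1.** For every norm on $\mathbb R^n$ and every $L\ge2$,
> $$\frac{c}{n^2\lambda^3}\ \le\ \frac{N_L(\epsilon)}{\min\{L\epsilon^{-n/(n-1)},\,\epsilon^{-2}\}}\ \le\ C\lambda^6 .$$

At unlimited depth, the dimension disappears from both sides.

> **Theorem 2.** For every norm on $\mathbb R^n$ and every $N\ge2$,
> $$\frac{c}{\lambda\epsilon^2}\le N_\infty(\epsilon)\le\frac{C\lambda^2}{\epsilon^2},\qquad \Big\lfloor\frac{c\,\epsilon^2N}{\lambda^2}\Big\rfloor\le U(N,\epsilon)\le C\epsilon^2N\log^3N .$$

Both theorems are proved in Section 6.7.

**Table 1.** The largest radius attainable on all unit-separated sets of $N$ points, in fixed dimension. The last two rows hold up to logarithms.

| Requirement | Radius |
|---|---|
| Constant prediction on each ball | anything below $1/2$ |
| Hypothesis (1), $L$ hidden layers | $\min\{(L/N)^{1-1/n},\,N^{-1/2}\}$ |
| Hypothesis (1), any depth | $N^{-1/2}$ |

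**Width cannot replace depth.** Take $\epsilon$ small, $n\ge\lambda$ and $L=\lfloor c/(\lambda^7\epsilon)\rfloor$. The cross then has $N\le N_\infty(\epsilon)$ points, so some stable network fits it. Every such network has more than $L=\tilde\Omega(\sqrt N)$ hidden layers.

### 4.4 Necessity of the Hypothesis

Could the equivalence be proved without (1)? Let $p=q=2$ and start the attack at $x+v$, with $v$ uniform in the ball, as in [17]. Before normalization, the first attack direction and the first power method direction are
$$\mathbf J_f(x+v)^\top\big(f(x+v)-f(x)\big)\qquad\text{and}\qquad \mathbf J_f(x)^\top\mathbf J_f(x)\,v.\tag{2}$$

**Proposition 1.** *Fix $x$ and a fully connected architecture whose layers all have width at least two, with activation $\sigma(t)=\max\{t,at\}$ for some $0<a<1$. For almost every choice of parameters, if the vectors in (2) are parallel for almost all $|v|<\epsilon$, then the open $\epsilon$-ball around $x$ lies in $X(\phi_x)$.*

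Our two obstructions use only open balls, and they apply unchanged to this activation. Thus, for almost every leaky ReLU network that fits the sphere data, there is a training point at which the attack departs from the power method with positive probability. The same holds for the cross at depth at most $L$.

Conversely, $\max\{t,0\}=(\sigma(t)+a\sigma(-t))/(1-a^2)$, so our constructions transfer to leaky ReLU. Their pre-activations never vanish on the balls, so they survive small parameter changes. Theorem 1 therefore also gives the capacity at which the two iterations can agree on a parameter set of positive measure.

For plain ReLU, inactive neurons can hide cell boundaries. There our bounds concern hypothesis (1) itself.

## 5 Conclusion

The regime in which adversarial training is known to equal operator norm regularization has finite capacity, even at infinite width. This capacity grows linearly with depth and saturates at about $\epsilon^{-2}$ points.

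These are worst-case statements about exact equivalence, and they are compatible with the approximate agreement observed in [17]. We leave open whether the factor $n^2$ in Theorem 1 can be removed, as it is at unlimited depth.

## Broader Impact

Some training and verification methods aim to make all neurons stable around the data. Our examples show that this goal can be unattainable on easy classification problems. Failure to reach it need not indicate a lack of robustness.

## References

[1] N. Alon, M. Katchalski, W. Pulleyblank. Cutting disjoint disks by straight lines. *Discrete Comput. Geom.*, 1989.

[2] S. Arya, G. da Fonseca, D. Mount. Polytope approximation and the Mahler volume. *SODA*, 2012.

[3] I. Bárány, D. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 1988.

[4] I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin. Disorder, entropy and harmonic functions. *Ann. Probab.*, 2015.

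[5] F. Croce, M. Andriushchenko, M. Hein. Provable robustness of ReLU networks via maximization of linear regions. *AISTATS*, 2019.

[6] K. Dalal. Counting the onion. *Random Structures Algorithms*, 2004.

[7] M. de Berg, M. de Groot, M. Overmars. Perfect binary space partitions. *Comput. Geom.*, 1997.

[8] A. Egosi, G. Yehudai, O. Shamir. Logarithmic width suffices for robust memorization. *COLT*, 2025.

[9] A. Erschler, A. Karlsson. Homomorphisms to $\mathbb R$ constructed from random walks. *Ann. Inst. Fourier*, 2010.

[10] A. W. Goodman, R. E. Goodman. A circle covering theorem. *Amer. Math. Monthly*, 1945.

[11] B. Hanin, D. Rolnick. Complexity of linear regions in deep networks. *ICML*, 2019.

[12] M. Hoffmann, V. Kusters, T. Miltzow. Halving balls in deterministic linear time. arXiv:1405.1894, 2014.

[13] Y. Kim, C. Moon, C. Yun. The cost of robustness: Tighter bounds on parameter complexity for robust memorization in ReLU nets. *NeurIPS*, 2025.

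[14] G.-H. Lee, D. Alvarez-Melis, T. Jaakkola. Towards robust, locally linear deep networks. *ICLR*, 2019.

[15] T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM*, 1999.

[16] M. Mirman, M. Baader, M. Vechev. The fundamental limits of interval arithmetic for neural networks. arXiv preprint, 2021.

[17] K. Roth, Y. Kilcher, T. Hofmann. Adversarial training is a form of data-dependent operator norm regularization. *NeurIPS*, 2020. arXiv:1906.01527.

[18] K. Xiao, V. Tjeng, N. Shafiullah, A. Madry. Training for faster adversarial robustness verification via inducing ReLU stability. *ICLR*, 2019.

[19] L. Yu, X.-S. Gao, L. Zhang. Optimal robust memorization with ReLU neural networks. *ICLR*, 2024.

## 6 Appendix

**Section 6.1** builds networks from cuts. **Sections 6.2–6.3** give the obstructions, and **Sections 6.4–6.6** analyze the splitting process. The theorems follow in **Section 6.7** and Proposition 1 in **Section 6.8**.

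We use two classical facts about an $r$-dimensional normed space. By John's theorem, it has coordinates in which $|x|/\sqrt r\le\|x\|\le|x|$. By Auerbach's lemma, it has coordinates in which $\|x\|_\infty\le\|x\|\le\|x\|_1$.

### 6.1 Networks from Cuts

Let $E\subset S$ be a set of exceptions, empty unless stated otherwise. Put $A_x=\{x\}$ for $x\in E$ and $A_x=\mathcal B_\epsilon(x)$ for the other points. A *cut* of $T\subset S$ is an affine function that takes both signs on $T$ and has no zero on $\bigcup_{x\in T}A_x$.

Define partitions of $S$, starting from $\Pi_0=\{S\}$. Two points of $T\in\Pi_t$ stay together in $\Pi_{t+1}$ if no cut of $T$ separates them.

**Lemma 1 (Networks from cuts).** *If $\Pi_m$ consists of singletons, then any labels are fitted by a network with $m+1$ hidden layers in which no pre-activation vanishes on any $A_x$. In particular, the network is stable on $S\setminus E$.*

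*Proof.* We work on the compact set $A=\bigcup_xA_x$ and maintain the following invariant. The input $z$, and a function $G_T$ for each $T\in\Pi_t$, are affine in the output of layer $t$. Here $G_T=0$ on $A_x$ for $x\in T$, and $G_T>0$ on the rest of $A$. Initially $G_S=0$.

For each $T\in\Pi_t$, choose a finite family of cuts that induces its subdivision and is closed under negation. For each chosen cut $a$, give layer $t+1$ a neuron $(a(z)-\Lambda G_T(z))_+$. When $\Lambda$ is large, its pre-activation equals $a\ne0$ on $A_x$ for $x\in T$ and is negative on the rest of $A$. Carry $z$ and the $G_T$ forward using neurons with large positive biases.

For a part $T'\subset T$ of $\Pi_{t+1}$, set
$$G_{T'}=G_T+\sum_{a<0\text{ on }T'}(a-\Lambda G_T)_+ .$$
This vanishes on $A_x$ for $x\in T'$. For $x\in T\setminus T'$ some summand is positive on $A_x$, and for $x\notin T$ the term $G_T$ is. The invariant is preserved.

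Layer $m+1$ consists of the neurons $(1-\Lambda G_{\{x\}})_+$. For large $\Lambda$, such a neuron has pre-activation $1$ on $A_x$ and negative pre-activation on the rest of $A$. Sum these neurons by class. ∎

### 6.2 The Sphere

**Lemma 2 (Sphere).** *There is a data set of at most $C\lambda^2/\epsilon^2$ points that is fitted by no network stable at all its points.*

*Proof.* Work in a three-dimensional subspace with John coordinates. Let $\Sigma$ be the Euclidean sphere about $0$ of radius $R=C_0\lambda/\epsilon$, where $C_0$ is a large constant.

**The points.** Take an $\epsilon/(4R)$-net of unit vectors $u$, and divide $[-R,R]$ into intervals $I$ of lengths between $\epsilon/4$ and $\epsilon/2$. This gives at most $C(R/\epsilon)^3$ zones $Y=\{x\in\Sigma:u\cdot x\in I\}$. By Archimedes' theorem, each has area at least $\pi R\epsilon/2$.

Sample a Poisson process of unit intensity on $\Sigma$. Keep the points that have no other sampled point within distance $2$ (Matérn thinning).

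For a cube $Q$ of the unit grid, let $Q^+$ be the part of $\Sigma$ within distance $2$ of $Q$. Its area is at most $C$. So with probability at least $c\operatorname{area}(Y\cap Q)$, the set $Q^+$ contains exactly one sampled point and that point lies in $Y\cap Q$. Such a point is kept.

These events are independent for cubes whose indices agree modulo $6$. One of the $216$ residue classes carries at least $1/216$ of the area of $Y$. Hence $Y$ contains no kept point with probability at most $e^{-cR\epsilon}$. For large $C_0$, a union bound gives an outcome in which every zone is occupied. Approximating an arbitrary unit normal by a net vector, we obtain:

$(*)$ Every plane meeting the ball of radius $R$ passes at distance less than $\epsilon$ from a kept point.

There are at most $CR^2$ kept points, by comparison of areas. Give them label $1$ and add the origin with label $2$. Pairwise distances in $\|\cdot\|$ are at least $2/\sqrt3>1$.

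**The network is affine.** Let $K$ be the convex hull of the open Euclidean $\epsilon$-balls around the data, within the subspace. We show by induction over layers that every neuron of a stable network has constant state on $K$.

If this holds for the earlier layers, the neuron's pre-activation is affine on $K$. If its state differed at two data points, its zero plane would meet the ball of radius $R$. By $(*)$, it would then change sign inside one of the small balls, contradicting stability. So its state is the same on all the small balls, and by convexity on $K$.

Thus $f$ is affine on $K$. By $(*)$ the kept points lie in no open hemisphere, so their convex hull contains the origin. Therefore $f_1-f_2$ cannot be positive at all of them and negative at the origin. ∎

To classify this data robustly, extend the three coordinates to functionals on $\mathbb R^n$ of dual norm at most $\sqrt3$. Six neurons compute $|x_1|+|x_2|+|x_3|$, and thresholding at $R/2$ is robust at radius $R/11$.

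### 6.3 The Cross

**Lemma 3 (Cross).** *There is a data set of at most $C\lambda^6L\epsilon^{-n/(n-1)}$ points that is fitted by no network with at most $L$ hidden layers that is stable at all its points.*

*Proof.* Work in a subspace of dimension $r=\min\{n,\lceil\lambda\rceil+2\}\ge3$ with Auerbach coordinates. For a large constant $C_0$, put
$$k=\lceil C_0r\lambda/\epsilon\rceil,\qquad s=\lceil k^{1/(r-1)}\rceil,\qquad \rho=r^2s .$$

**The points.** For $1\le i\le r$, choose a set $Z_i$ of $k$ integer vectors whose $i$-th coordinate is $0$ and whose other coordinates lie in $\{is+1,\dots,is+s\}$. Each has $\ell_1$ norm at most $\rho$.

We claim that there are shifts $c_z\in[0,1)$ such that, for all $i$, all $w\in[-1,1]^r$ and all $b\in\mathbb R$,
$$\operatorname{dist}(b-w\cdot z-c_z,\ \mathbb Z)<\epsilon\quad\text{for some }z\in Z_i.\tag{3}$$
Discretize $w$ to accuracy $\epsilon/(4\rho)$ in each coordinate, and $b$ modulo $1$ to accuracy $\epsilon/4$. This leaves at most $r(9\rho/\epsilon)^{r+1}$ triples $(i,w,b)$. With independent uniform shifts, a fixed triple fails to achieve distance below $\epsilon/2$ with probability $(1-\epsilon)^k\le e^{-C_0r\lambda}$. Since $\log(9\rho/\epsilon)\le\log C_0+C\lambda$, a union bound proves the claim.

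The data points are
$$z+(c_z+t)e_i,\qquad 1\le i\le r,\quad z\in Z_i,\quad t\in\mathbb Z,\quad |t|\le4\rho(L+1),$$
labeled by the parity of $t$. Any two differ by at least $1$ in some coordinate. For points with directions $i\neq j$, any third coordinate shows this.

There are at most $Crk\rho L$ points. We have $r\le4\lambda$ and $s\le C\sqrt\lambda\,\epsilon^{-1/(r-1)}$. The choice of $r$ gives $\epsilon^{-1/(r-1)}\le e\,\epsilon^{-1/(n-1)}$. The stated size bound follows.

**Each layer gains little.** Let $P_\ell=\{x:\|x\|_1\le4\rho(L+1-\ell)\}$. We show that in a stable network the first $\ell$ layers have constant states on $P_\ell$. This is vacuous for $\ell=0$.

Assume it for some $\ell<L$, and suppose that a neuron in layer $\ell+1$ changes state on $P_{\ell+1}$. On $P_\ell$ its pre-activation is a nonzero multiple of $w\cdot x-b$, where $w_i=\|w\|_\infty=1$ for some $i$. It vanishes somewhere on $P_{\ell+1}$, so $|b|\le4\rho(L-\ell)$.

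Take $z\in Z_i$ from (3), and put $x^*=z+(b-w\cdot z)e_i$. Then $w\cdot x^*=b$ and $\|x^*\|_1\le|b|+2\rho$. By (3), there is a data point $x$ such that $x^*$ lies on the segment $x+(-\epsilon,\epsilon)e_i$. This segment lies in $P_\ell\cap\mathcal B_\epsilon(x)$, and the neuron changes sign along it. This contradicts stability.

Hence $f$ is affine on $P_L$. That set contains the points $t=-1,0,1$ of any row, which are collinear and have alternating labels. ∎

### 6.4 Cap Lemma

For a finite set $T$, define
$$\operatorname{cap}_h(T,\theta)=\{y\in T:\theta\cdot y\ge\max_{z\in T}\theta\cdot z-h\}.$$

**Lemma 4 (Gaussian caps).** *Let $N\ge2$, and let $T\subset\mathbb R^n$ have at most $N$ points with pairwise Euclidean distances at least $1$. Put $h_0=1/(3\sqrt{18\log N})$. For standard Gaussian $\theta$, every $D\subset T$ and every $h\ge h_0$,*
$$\mathbf E\,|D\cap\operatorname{cap}_h(T,\theta)|\le\sqrt{8|D|}\,(h/h_0)^{n/2}.$$

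*Proof.* Let $p_y=\Pr[y\in\operatorname{cap}_h(T,\theta)]$. By Cauchy–Schwarz, it suffices to prove $\sum_yp_y^2\le8(h/h_0)^n$.

Let $\theta'$ be an independent copy of $\theta$. The sum is the expected number of points lying in both caps. The vectors $u=(\theta+\theta')/\sqrt2$ and $v=(\theta-\theta')/\sqrt2$ are independent standard Gaussians. If $y$ lies in both caps, then
$$u\cdot(z-y)+|v\cdot(z-y)|\le\sqrt2\,h\qquad\text{for all }z\in T.$$
It follows that $y\in Q:=\operatorname{cap}_{\sqrt2h}(T,u)$, and that $|v\cdot(z-y)|\le3h$ for all $z\in Q$.

Fix $u$ and $y\in Q$. The last condition implies
$$F:=\Big|\sum_{z\in Q}e^{\mathrm i\,v\cdot(z-y)/(3h)}\Big|^2\ge|Q|^2\cos^21\ge|Q|^2/4 .$$
On the other hand,
$$\mathbf E_vF=\sum_{z,z'\in Q}e^{-|z-z'|^2/(18h^2)}\le\kappa|Q|,\qquad \kappa:=\max_{z\in T}\sum_{z'\in T}e^{-|z-z'|^2/(18h^2)}.$$
By Markov's inequality, the condition has probability at most $4\kappa/|Q|$. Summing over $y\in Q$ and averaging over $u$ gives $\sum_yp_y^2\le4\kappa$.

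To bound $\kappa$, put $\rho=h\sqrt{18\log N}$, so that $3\rho=h/h_0\ge1$. Points farther than $\rho$ from $z$ contribute at most $1$ in total. The number of remaining points is $1$ if $\rho<1$, and at most $(1+2\rho)^n$ otherwise, by volume. In both cases it is at most $(3\rho)^n$. Hence $\kappa\le2(h/h_0)^n$. ∎

### 6.5 Splitting Lemma

**Lemma 5 (Number of rounds).** *Let $m\ge1$ and $|S|=N$. If $\Pi_m$ has a part with at least two points, then*
$$N\ge\frac{c}{n^2\lambda^3}\min\{m\,\epsilon^{-n/(n-1)},\ \epsilon^{-2}\}.$$

*Proof.* We may assume $N\le\epsilon^{-2}$. Use John coordinates, so that $S$ is unit-separated in $|\cdot|$ and $\|\theta\|_*\le\sqrt n\,|\theta|$. With $h_0$ from Lemma 4, set
$$g=5n\epsilon,\qquad K=h_0/g,\qquad s=K^{1/(n-1)},\qquad J=\lfloor\log_2s\rfloor .$$
Then $K\ge c/(n\epsilon\sqrt\lambda)$. If $K<16$, this gives $\epsilon^{-2}\le Cn^2\lambda$ and the lemma is trivial. Otherwise $1\le J+1\le C\lambda$. Since $s^n=K^{n/(n-1)}$ and $n/(n-1)\le3/2$, it suffices to show
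$$N\ge c\,\min\{m s^n,\ K^2\}/(J+1)^2.\tag{4}$$

Choose parts $S=S_0\supset S_1\supset\dots\supset S_m$ with $S_t\in\Pi_t$, and distinct $x,x'\in S_m$. For standard Gaussian $\theta$, let $G$ be the event that $|\theta|\le2\sqrt n$ and $|\theta\cdot(x-x')|\ge1/2$. Then $\Pr[G]\ge1-\frac14-\frac25>\frac13$. On $G$ we have $\epsilon\|\theta\|_*<g/2$.

**One round.** Let $o$ be the point of $[x,x']$ with $|o-x|=1/2$. Every data point is at distance at least $1/2$ from $o$. If the $j$-th nearest is at distance $r_j$, then $j\le(2r_j+1)^n\le(4r_j)^n$ by volume.

On $G$, the function $y\mapsto\theta\cdot(y-o)$ separates $x$ from $x'$, so it is not a cut of $S$. Hence $|\theta\cdot(y-o)|\le g/2$ for some $y\in S$. A union bound gives
$$\frac13\le\sum_{y\in S}\frac g{|y-o|}\le4g\sum_{j\le N}j^{-1/n}\le6gN^{1-1/n}.$$
Thus $N\ge cs^n$, which proves (4) when $m<6(J+1)$. From now on assume $m\ge6(J+1)$.

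**Intervals are occupied.** Let $I_t$ be the smallest interval containing $\{\theta\cdot y:y\in S_t\}$, and let $M_t$ be its upper endpoint. On $G$, every $I_t$ has length at least $1/2>h_0$.

Also on $G$, every open interval of length $g$ inside $I_{t+1}$ contains the projection of a point of $S_t$. Otherwise its midpoint would define a cut of $S_t$ that splits $S_{t+1}$. Therefore:

$(**)$ On $G$, an open interval of length $a\ge g$ inside $I_{t+1}$ contains the projections of at least $a/(2g)$ points of $S_t$.

**Classifying the rounds.** Put $\Delta_t=M_t-M_{t+1}\ge0$, $h_j=2^jh_0$ and $D_t=S_t\setminus S_{t+2}$. For $\theta\in G$, each round $1\le t\le m-2$ falls into one of four cases.

*(a) $\Delta_t>h_J/2$.* By $(**)$, the length of $I_1$ is at most $2gN$, and this bounds $\sum_{t\ge1}\Delta_t$. Since $h_J/2\ge sh_0/4$, there are at most $8N/(sK)=8N/s^n$ such rounds.

*(b) $\Delta_t\le h_0/2$.* Apply $(**)$ to $(M_{t+1}-h_0/2,\,M_{t+1})$. This gives at least $K/4$ points in $\operatorname{cap}_{h_0}(S_t,\theta)$. By Lemma 4 and Markov's inequality, the probability that $G$ holds and round $t$ is of this kind is at most $C\sqrt N/K$.

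*(c) $h_j/4<\Delta_t\le h_j/2$ for some $1\le j\le J$, and $\Delta_{t+1}\ge\Delta_t/2$.* The interval $(M_{t+1}-h_j/8,\,M_{t+1})$ lies above $M_{t+2}$, and hence inside $I_{t+1}$. By $(**)$,
$$|D_t\cap\operatorname{cap}_{h_j}(S_t,\theta)|\ge2^jK/16 .$$
By Lemma 4 and Markov's inequality, the probability that $G$ holds and round $t$ is of this kind is at most
$$\frac{C\sqrt{|D_t|}}{K}\sum_{j=1}^J2^{j(n/2-1)}\le\frac{C\sqrt{|D_t|}\,s^{n/2-1}}{s^{n-1}}=C\sqrt{|D_t|/s^n}.$$
The geometric sum is where we use $n\ge3$.

*(d) $h_0/2<\Delta_t\le h_J/2$ and $\Delta_{t+1}<\Delta_t/2$.* There cannot be $J+1$ consecutive rounds of this kind, since the last would have $\Delta_t\le h_0/2$.

**Counting.** On $G$, at least $\lfloor(m-2)/(J+1)\rfloor\ge m/(2(J+1))$ rounds are of kind (a), (b) or (c). Moreover $\sum_t|D_t|\le2N$, so $\sum_t\sqrt{|D_t|}\le\sqrt{2mN}$. Taking expectations,
$$\frac m{6(J+1)}\le C\Big(\frac N{s^n}+\frac{m\sqrt N}K+\sqrt{\frac{mN}{s^n}}\Big).$$
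One of the three terms is at least $cm/(J+1)$, and each possibility implies (4). ∎

### 6.6 Cuts in an Arbitrary Norm

**Lemma 6 (Sets without cuts).** *Let $T$ be a unit-separated set of $k\ge2$ points with diameter $R$. If $T$ has no cut, then*
$$\frac1{64\,\epsilon\log k}\le R\le2\epsilon k .$$

*Proof.* Under any functional of dual norm one, consecutive values on $T$ differ by at most $2\epsilon$. Applying this to a functional that attains the diameter gives the upper bound.

By the separation theorem, each point is also within $\gamma:=2\epsilon$ of the convex hull of the others. So there is a stochastic matrix $P$ on $T$ with zero diagonal whose drift $e(x)=\sum_yP(x,y)y-x$ satisfies $\|e(x)\|\le\gamma$. We may assume $\gamma\le1/2$, since otherwise the lower bound follows from $R\ge1$.

Let $(X_t)$ be a stationary chain with transition matrix $P$. For $j\ge0$, define
$$\mu_j=P^j(X_1,\cdot)-P^{j+1}(X_0,\cdot),\qquad m_j=\sum_y\mu_j(y)\,y,\qquad \tau_j=\mathbf E\|\mu_j\|_1 .$$
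First, $m_0=X_1-X_0-e(X_0)$ has norm at least $1/2$. Second, $\mu_{j+1}=\mu_jP$, so $\tau_j$ is nonincreasing and $m_{j+1}-m_j=\sum_y\mu_j(y)e(y)$. Third, $\mu_j$ has total mass zero, so $\|m_j\|\le R\|\mu_j\|_1$. Together these give, for every $t$,
$$\tfrac12\le\gamma\sum_{j<t}\tau_j+R\tau_t.\tag{5}$$

We now use the entropy argument of [9, 4]. Let $H_j=H(X_j\mid X_0)\le\log k$. By Pinsker's inequality, the Markov property and stationarity,
$$\tau_j^2\le2\,\mathbf E\,\mathrm{KL}\big(P^j(X_1,\cdot)\,\big\|\,P^{j+1}(X_0,\cdot)\big)=2(H_{j+1}-H_j).$$
Hence $\sum_j\tau_j^2\le2\log k$. The right side of (5) is therefore at most
$$\gamma\sqrt{2t\log k}+R\sqrt{2\log k/(t+1)}.$$
Taking $t=\lfloor R/\gamma\rfloor$ gives $1/2\le\sqrt{8\gamma R\log k}$, which is the lower bound. ∎

### 6.7 Proof of Main Theorems

*Proof of Theorem 1.* Lemmas 2 and 3 give the upper bound. For the lower bound, apply Lemma 5 with $m=L-1\ge L/2$. Any data set smaller than its bound is split into singletons by $\Pi_{L-1}$, and Lemma 1 supplies the network. ∎

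*Proof of Theorem 2.* **Capacity.** Lemma 2 gives the upper bound. By Lemma 6, a set of $k\ge2$ points without a cut has $k\log k\ge1/(128\epsilon^2)$. So if $N\le c/(\lambda\epsilon^2)$, every subset with at least two points has a cut. Then $\Pi_N$ consists of singletons, and Lemma 1 applies.

**Lower bound on $U$.** Take $\lfloor c\epsilon^2N/\lambda^2\rfloor$ distant translates of the sphere data. A network that fits their union is unstable at some point of each translate.

**Upper bound on $U$.** We may assume $\epsilon^2\log^2N\le10^{-3}$. Otherwise the claimed bound exceeds $N$, and Lemma 1 with $E=S$ suffices.

Start with $E=\emptyset$ and split $S$ recursively. If a group $T$ of at least two points has a cut that misses all its full balls, use that cut. Otherwise its diameter is $R\ge1/(64\epsilon\log N)$, by Lemma 6. Choose $\theta$ with $\|\theta\|_*=1$ whose values on $T$ span an interval $[M-R,M]$. Choose its sign so that at most half of the values lie strictly above the midpoint. Put
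$$J=\lfloor R/(7\epsilon)\rfloor,\qquad a_j=|\{y\in T:\theta\cdot y\ge M-3\epsilon j\}| .$$
Then $J\ge1/(896\,\epsilon^2\log N)\ge\log N$ and $1\le a_0\le a_J\le|T|/2$. Hence some $j<J$ satisfies
$$a_{j+1}-a_j\le(N^{1/J}-1)\,a_j\le\beta a_j,\qquad \beta:=1792\,\epsilon^2\log^2N .$$

Choose $b\in(M-3\epsilon j-2\epsilon,\ M-3\epsilon j-\epsilon)$ different from all values of $\theta$ on $T$. Add to $E$ the points of $T$ with $|\theta\cdot y-b|\le\epsilon$. There are at most $\beta a_j$ of them. Now $\theta\cdot y-b$ is a cut, and its positive side contains between $a_j$ and $|T|/2$ points. Split $T$ by this cut and charge $\beta$ to each point on the positive side.

Enlarging $E$ preserves all earlier cuts, so for the final $E$ the partition $\Pi_N$ consists of singletons. A point's group at least halves whenever the point is charged. Thus $|E|\le\beta N\log_2N$, and Lemma 1 completes the proof. ∎

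### 6.8 Proof of Proposition 1

For a pattern $\psi$, freeze each neuron's slope at $1$ or $a$ according to $\psi$. This gives affine pre-activations $h_j^\psi$ and an affine network with linear part $\mathbf J_\psi$. Put $A_\psi=\mathbf J_\psi^\top\mathbf J_\psi$. All coefficients are polynomials in the parameters. Outside a null set of parameters, the following hold for every $\psi$.

1. Each $h^\psi_j$ is nonconstant and is nonzero at $x$. Indeed, its gradient is nonzero when all weights equal $1$, and its own bias shifts its value.
2. No two of the $h_j^\psi$ are proportional. For any two neurons, the bias of one shifts its pre-activation without affecting the other's.
3. If $\psi'$ differs from $\psi$ at exactly one neuron, then the quadratic form
$$(A_{\psi'}v)_1(A_\psi v)_2-(A_{\psi'}v)_2(A_\psi v)_1$$
is not identically zero.

For the third claim, it suffices to exhibit one parameter choice. Put unit weights on two disjoint paths from inputs $1,2$ to outputs $1,2$, with the first passing through the differing neuron. Set all other weights to zero. Then $A_\psi=\operatorname{diag}(\alpha,\beta,0,\dots)$ and $A_{\psi'}=\operatorname{diag}(\alpha',\beta,0,\dots)$, with $\alpha'\ne\alpha$ and $\beta>0$. The form equals $(\alpha'-\alpha)\beta v_1v_2$.

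Now take $\psi=\phi_x$. Let $O$ be the open polyhedron on which every $h_j^\psi$ has the same strict sign as at $x$. By induction over layers, $O\subset X(\phi_x)$, and the true and frozen pre-activations agree on its closure.

Suppose that the open ball is not contained in $O$. Then it meets the relative interior of a facet of $O$. By claim 2, it does so at a point where exactly one pre-activation vanishes. By continuity, just beyond that point is an open subset of the ball whose pattern $\psi'$ differs from $\psi$ only at that neuron.

On this subset, the vectors in (2) are $A_{\psi'}v+w$ and $A_\psi v$ for a constant vector $w$. By claim 3, the minor formed by their first two coordinates is a nonzero polynomial in $v$. They are therefore nonparallel on a set of positive measure, contrary to the assumption. ∎
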